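\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asp}[theorem]{Assumption}

\begin{document}

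\title{Superconvergent weak approximation\\ of a periodic elliptic inverse problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Bayesian recovery of the permeability in Darcy's equation on the torus $\TT^d$, $d=2,3$, from finitely many measurements of the pressure with Gaussian noise. Point measurements are allowed. The log permeability has the prior $\mathcal N(0,(-\Delta)^{-s})$, with any $s>d/2$, and its Fourier series is truncated at frequency $N$. Dashti and Stuart proved that the resulting error in the posterior mean and covariance of the pressure is $O(N^{-t})$ for $t<s-d/2$. Later analyses of weak truncation errors reach the order $N^{-(2s-d)}$ of the discarded variance.

We go below the discarded variance, for source terms in $H^3$. In two dimensions the unmodified truncation has error $O(N^{-t})$ for every $t<2s$. For smooth nonzero sources no exponent above $2s$ is possible for the covariance. In three dimensions the error has exact order $N^{-(2s-3)}$, for nonzero sources and almost all data. Multiplying the truncated permeability by one number, which depends only on the prior and on $N$, improves this to $O(N^{-t})$ for every $t<2s-1$. The proof shows that the discarded modes act on expectations like a constant shift of the log permeability. In the plane this shift vanishes by duality.
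\end{abstract}

\section{Introduction}\label{sec:intro}

Computations with a log normal permeability usually retain only finitely many terms of its Karhunen--Lo\`eve expansion. The fields used to model groundwater flow are rough, so the expansion converges slowly, and one wants to know how much of this slowness is passed on to the statistics of the pressure. We address this question for statistics conditioned on measurements, in the setting of Dashti and Stuart \cite{DS11}.

Let $\TT^d=(\R/2\pi\Z)^d$, $d\in\{2,3\}$, carry normalized Lebesgue measure. For a source $f$ of mean zero, let $p=p(u)$ be the periodic solution, of mean zero, of
\begin{equation}\label{eq:pde}
-\nabla\cdot(\e^{u}\nabla p)=f\quad\mbox{in }\TT^d .
\end{equation}
The prior $\mu_0$ is the law of the real centred Gaussian field
\begin{equation}\label{eq:prior}
u=\sum_{k\in\Z^d\setminus\{0\}}u_ke_k,\qquad e_k(x)=\e^{ik\cdot x},\qquad
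\E\,u_ku_{k'}=\gamma_k\mathbf 1_{k+k'=0},\qquad \gamma_k=\gamma|k|^{-2s},
\end{equation}
where $\gamma>0$ and $s>d/2$ are arbitrary. We put
$$
\alpha=s-\frac d2,\qquad u^N=\sum_{0<|k|_\infty\le N}u_ke_k,\qquad
\sigma_N^2=\sum_{|k|_\infty>N}\gamma_k\asymp N^{-2\alpha}.
$$
Thus $\sigma_N^2$ is the pointwise variance of the discarded field.

The data are $y=l(p)+\mbox{noise}\in\R^J$. The components $l_j$ of $l$ are linear functionals, for instance point evaluations or bounded functionals on $H^1$, and the noise is $\mathcal N(0,\Gamma)$ with $\Gamma>0$. The posterior is given by \cite{DS11,St10}
\begin{equation}\label{eq:post}
\frac{\ud\mu^y}{\ud\mu_0}(u)\propto\rho(p(u)),\qquad
\rho(p)=\exp\Bigl(-\frac12\bigl|\Gamma^{-1/2}(y-l(p))\bigr|^2\Bigr).
\end{equation}
Let $m$ and $\cC$ be the mean and covariance of $p$ under $\mu^y$. For $\tau\in\R$, weight the law of $u^N$ by $\rho(p(u^N+\tau))$ and normalize. Let $m_N(\tau)$ and $\cC_N(\tau)$ be the mean and covariance of $p(u^N+\tau)=\e^{-\tau}p(u^N)$ under this finite dimensional measure. We study
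$$
\err_N(\tau)=\|m-m_N(\tau)\|_{H^1}+\|\cC-\cC_N(\tau)\|_{\cL(H^1,H^1)} .
$$
The usual truncation is the case $\tau=0$.

Theorem 4.2 of \cite{DS11} states that $\err_N(0)=O(N^{-t})$ for $t<s-d/2$, and that paper asks for better weak rates. For the forward problem, Charrier \cite{Ch12} and Charrier and Debussche \cite{CD13} showed that the weak order is twice the strong order. Truncation errors in inverse problems with other priors are estimated in \cite{DGLS19,HKS21}. Guth and Kaarnioja \cite{GK24} proved a general bound for smooth nonlinear quantities of interest. For the prior \eqref{eq:prior} their summability hypothesis means $s>d$, and their bound gives every exponent $t<2s-d$. In \cite{GK25} they showed that the general bound is attained, by a one dimensional example and by one with a spatially constant coefficient. For the present prior, none of these estimates is smaller than $\sigma_N^2$.

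We first check that $\err_N(0)=O(\sigma_N^2)$ for all $s>d/2$ under the hypotheses of \cite{DS11}. This is an adaptation of the second order argument of \cite{Ch12}. Our main result, Theorem \ref{t:main}, is that two further orders are available when $f\in H^3$:
$$
\err_N(c_N)=O(N^{-t})\quad\mbox{for every }t<2s-d+2 .
$$
The number $c_N$ depends only on the prior and on $N$, and \emph{it is zero when $d=2$}. The exponents compare as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & $d=2$ & $d=3$\\ \hline
usual truncation, \cite{DS11} & $t<s-1$ & $t<s-\frac32$\\
order of the discarded variance & $t=2s-2$ & $t=2s-3$\\
usual truncation, $f\in H^3$ & $t<2s$ & $t=2s-3$\\
truncation shifted by $c_N$, $f\in H^3$ & $t<2s$ & $t<2s-1$
\end{tabular}
\end{center}
In the plane, convergence is therefore faster than $N^{-2}$ however close $s$ is to $1$. For $s=3/2$, the roughness of the exponential covariance, the limiting exponents in the first three rows are $1/2$, $1$ and $3$. Theorem \ref{t:sharp} shows that neither exponent in the third row can be increased. It also shows that the gain in the plane fails for some $f\in H^{-1}$, so an additional hypothesis on $f$ is needed.

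Several of the ideas we use are classical. The leading term $(\frac12-\frac1d)\sigma_N^2$ of $c_N$ is the exponent in the Landau--Lifshitz--Matheron formula for effective permeability \cite{LL60,Ma67}. The identity $c_N=0$ comes from the planar duality of Keller, Matheron and Dykhne \cite{Ke64,Ma67,Dy71}; see \cite{ABK26} for a recent use of it in log-correlated media. Our expansion in irreducible diagrams is of the kind used by Bourgain \cite{Bo18} and Kim and Lemm \cite{KL19} for averaged elliptic operators of small contrast. Subtracting local parts one scale at a time is the method of Polchinski \cite{Po84}. The work here is to prove that a single shift accounts for the discarded modes up to errors of nearly the order $N^{-2}\sigma_N^2$. There is no separation between retained and discarded scales, the contrast is not small, and the posterior is not stationary. Moreover, when $\alpha$ is small, many powers of $\sigma_N^2$ are larger than $N^{-2}\sigma_N^2$, so it is not enough to cancel the leading term.

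Section \ref{sec:gauss} contains general facts on truncation of the prior. Section \ref{sec:forward} gives the estimates on the forward problem, and Section \ref{sec:post} applies them to the posterior. Section \ref{sec:concl} lists what remains open. The central estimate, Proposition \ref{p:key}, is proved in Appendix A.

\section{Truncation of Gaussian expectations}\label{sec:gauss}

Nothing in this section depends on equation \eqref{eq:pde}. Fix $0<\beta<\min\{\alpha,1\}$. We write $\cE(u)$ for any quantity of the form $C\exp(C\|u\|_{C^\beta})$. Constants may change from line to line but never depend on $N$. The prior is carried by $C^\beta$, and $\E\,\cE(u)<\infty$ by the Fernique theorem \cite{Bog98,St10}.

\begin{lemma}\label{l:mom}
{\rm(i)} If $\tilde u=\sum n_ku_ke_k$ with $0\le n_k=n_{-k}\le1$, then $\E\,\cE(\tilde u)\le C$, uniformly in $(n_k)$.

{\rm(ii)} If $h$ has no Fourier modes with $|k|_\infty\le M$, then $\|h\|_\infty\le CM^{-\beta}\|h\|_{C^\beta}$.
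\end{lemma}

\begin{proof}
In law, $u$ is the sum of $\tilde u$ and an independent centred field, so (i) follows from Jensen's inequality. For (ii), take a Schwartz function $\varphi$ of integral one whose Fourier transform is supported in $[-1,1]^d$. Then $h(x)=\int_{\R^d}(h(x)-h(x-z/M))\varphi(z)\,\ud z$.
\end{proof}

\begin{asp}\label{a:F}
The function $F:C^\beta\to\R$ is twice continuously differentiable, and
$$
|D^jF(u)[h_1,\dots,h_j]|\le\cE(u)\prod_{i\le j}\|h_i\|_\infty,\qquad j=0,1,2 .
$$
\end{asp}

Derivatives and operators are extended to complex arguments by linearity. Define
$$
\cL_NF=\frac12\sum_{N<|k|_\infty\le2N}\gamma_kD^2F[e_k,e_{-k}],\qquad
\partial F=DF[1],\qquad \Sigma_N=\sigma_N^2-\sigma_{2N}^2,
$$
and $u_\theta=u^N+\sqrt\theta\,(u^{2N}-u^N)$ for $0\le\theta\le1$.

\begin{theorem}\label{t:interp}
Let Assumption \ref{a:F} hold. If $a\in C([0,1])$ and $\tau(\theta)=\int_\theta^1a$, then
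\begin{equation}\label{eq:interp}
\E F(u^{2N})-\E F(u^N+\tau(0))=\int_0^1\E\bigl[(\cL_N-a(\theta)\partial)F(u_\theta+\tau(\theta))\bigr]\,\ud\theta .
\end{equation}
Furthermore $|\E F(u)-\E F(u^N)|\le C\sigma_N^2$.
\end{theorem}

\begin{proof}
Differentiate the finite dimensional integral $\E F(u_\theta+\tau(\theta))$ in $\theta$ and integrate by parts in the Gaussian variables. This gives \eqref{eq:interp}. With $a=0$, its right side is at most $C\Sigma_N$ in modulus, by Lemma \ref{l:mom}(i). Sum this bound over $N,2N,4N,\dots$. The sum telescopes, and $\E F(u^{N'})\to\E F(u)$ as $N'\to\infty$ by Lemma \ref{l:mom} and the bound on $DF$.
\end{proof}

To do better than $\sigma_N^2$ we shall choose $a$ so that the two terms on the right of \eqref{eq:interp} almost cancel.

\section{Estimates on the forward problem}\label{sec:forward}

We use two sets of hypotheses on the source and the observations.

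\begin{asp}\label{a:min}
For some $q\in[2,\infty)$, $f=-\nabla\cdot g$ with $g\in L^q$, and each $l_j$ is bounded on $W^{1,q}$.
\end{asp}

\begin{asp}\label{a:reg}
The source $f$ lies in $H^3$ and has mean zero, so that $f=-\nabla\cdot g$ with $g\in H^4$. Each $l_j$ is bounded on $W^{1,q}$ for every $q>d$.
\end{asp}

Assumption \ref{a:min} contains both cases considered in \cite{DS11}. Functionals on $H^1$ with $f\in H^{-1}$ correspond to $q=2$. Point evaluations with $f\in L^r+\nabla\cdot L^{2r}$, $r>d/2$, correspond to $q=2r$. Assumption \ref{a:reg} allows both kinds of observation, and it implies Assumption \ref{a:min}.

\subsection{The solution operator and the effective permeability}

For a vector field $h$, let $T_uh=\nabla z$, where $z$ is periodic and $\nabla\cdot(\e^u\nabla z)=\nabla\cdot h$. Thus $\nabla p(u)=T_ug$. The operator $T_u$ is symmetric for the bilinear pairing $\la h,h'\ra=\int h\cdot h'$, and $T_u\e^uT_u=T_u$.

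For $\xi\in\R^d$, the field $V_\xi=\xi-T_u(\e^u\xi)$ is the unique curl free field of mean $\xi$ for which $\e^uV_\xi$ is divergence free. The effective permeability of the torus is the symmetric matrix $A(u)$ given by
$$
A(u)\xi=\int\e^uV_\xi,\qquad\mbox{equivalently}\qquad \xi'\cdot A(u)\xi=\la V_{\xi'},\e^uV_\xi\ra .
$$
Its eigenvalues lie between $\e^{-\|u\|_\infty}$ and $\e^{\|u\|_\infty}$. The shift in our main theorem is
\begin{equation}\label{eq:cN}
c_N=\E\Psi(u)-\E\Psi(u^N),\qquad \Psi(u)=\frac1d\log\det A(u).
\end{equation}

\begin{proposition}\label{p:T}
Let $1<q<\infty$. The map $u\mapsto T_u$ is smooth from $C^\beta$ to $\cL(L^q,L^q)$, with $DT_u[h]=-T_uh\e^uT_u$. For every $j\ge0$,
$$
\|D^jT_u[h_1,\dots,h_j]\|_{L^q\to L^q}\le\cE(u)\prod_{i\le j}\|h_i\|_\infty .
$$
\end{proposition}

\begin{proposition}[\cite{Ke64,Ma67,Dy71}]\label{p:dual}
If $d=2$, then $\Psi(-u)=-\Psi(u)$. Consequently $c_N=0$ for all $N$.
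\end{proposition}

\begin{proof}[Proof of Proposition \ref{p:T}]
We freeze the coefficient on small balls, as is done in the appendix of \cite{DS11}. The energy estimate gives $\|T_u\|_{L^2\to L^2}\le\e^{\|u\|_\infty}$. For $q>2$ we use the interior estimate of Meyers \cite{Me63}: there is $\delta_q>0$ such that, if $z\in H^1$ solves $\nabla\cdot(a\nabla z)=\nabla\cdot h$ in a ball $B_{2r}$ on which $|a-1|\le\delta_q$, then
$$
\|\nabla z\|_{L^q(B_r)}\le C\bigl(r^{d/q-d/2}\|\nabla z\|_{L^2(B_{2r})}+\|h\|_{L^q(B_{2r})}\bigr).
$$
This applies to $a=\e^{u-u(x_0)}$ on the ball with centre $x_0$ if $r=c(1+\|u\|_{C^\beta})^{-1/\beta}$. Covering $\TT^d$ by $Cr^{-d}$ balls gives $\|T_u\|_{L^q\to L^q}\le\cE(u)$. The case $q<2$ follows by symmetry. The remaining statements follow from the resolvent identity
\begin{equation}\label{eq:res}
T_{u'}-T_u=-T_u(\e^{u'}-\e^u)T_{u'} .
\end{equation}
\end{proof}

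\begin{proof}[Proof of Proposition \ref{p:dual}]
Let $O$ be rotation through a right angle. The field $O\e^uV_\xi$ is curl free and has mean $OA(u)\xi$. Its product with $\e^{-u}$ is divergence free and has mean $O\xi$. Hence $A(-u)OA(u)=O$, and we take determinants. The laws of $u$ and $u^N$ are symmetric, so both expectations in \eqref{eq:cN} vanish.
\end{proof}

\subsection{The discarded modes as a shift}\label{ssec:shift}

In this subsection Assumption \ref{a:reg} holds. Fix $0<t<2\alpha+2$ and $0<\epsilon<\min\{\alpha,1,2\alpha+2-t\}$. Define $q_1>d$ by $2-2d/q_1=\epsilon$, and fix $q\in(d,q_1)$. Primes on exponents denote conjugates. The inequalities of H\"older and Hausdorff--Young give, for any cube $Q$ of side $K\ge1$,
\begin{equation}\label{eq:HY}
\sum_{k\in Q\cap\Z^d}|\hat h(k)|^2\le CK^{d-2+\epsilon}\|h\|_{L^{q_1'}}^2 .
\end{equation}

An \emph{output} is a function $X(u)$ of one of the following two kinds. To each we attach two vector fields $V(u),V'(u)$ and a sign $\varsigma$.
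\begin{itemize}
\item[a)] $X=\ell(p(u))$ with $\|\ell\|_{(W^{1,q})^*}\le1$. On functions of mean zero, $\ell(z)=\la g_\ell,\nabla z\ra$ with $\|g_\ell\|_{L^{q'}}\le C$. We put $V=T_ug$, $V'=T_ug_\ell$ and $\varsigma=-1$.
\item[b)] $X=\xi'\cdot A(u)\xi$ with unit vectors $\xi,\xi'$. We put $V=V_\xi$, $V'=V_{\xi'}$ and $\varsigma=1$.
\end{itemize}
In both cases $X(u+\tau)=\e^{\varsigma\tau}X(u)$ for constant $\tau$, and
\begin{equation}\label{eq:DX}
X=\la V',\e^uV\ra,\qquad DX[h]=\varsigma\la V',h\e^uV\ra,\qquad DV[h]=-T_u(h\e^uV),
\end{equation}
with the same formula for $DV'$.

We call $F$ \emph{admissible} if $F=H(X_1,\dots,X_r)$, where the $X_i$ are outputs, $H$ is smooth on an open set containing their joint range, and $H$ and each of its derivatives, evaluated at $(X_i(u))_i$, is bounded by some $\cE(u)$. An admissible function satisfies Assumption \ref{a:F}. Our estimates are uniform over admissible functions with the same $r$ and the same bounds on $H$. In particular they are uniform over the translates $F(\cdot+\tau)$ with $\tau$ bounded. The function $\Psi$ is admissible.

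By Proposition \ref{p:T}, $V'$ is bounded by $\cE(u)$ in $L^{q'}$, and $V$ is so bounded in every Lebesgue space of finite exponent. Hence $\|\e^uV\cdot V'\|_{L^{q_1'}}\le\cE(u)$. Applying \eqref{eq:HY} on dyadic shells and using the chain rule, we obtain
\begin{equation}\label{eq:grad}
\sum_{|k|_\infty>K}\gamma_k|DF(u)[e_k]|^2\le\cE(u)K^{-2\alpha-2+\epsilon}
\qquad(F\mbox{ admissible},\ K\ge1).
\end{equation}

\begin{proposition}\label{p:key}
There are real polynomials $a_N(\theta)$, independent of the source and of the outputs, such that for every output $X$, every admissible $W$ and every $\theta\in[0,1]$,
\begin{equation}\label{eq:key}
\bigl|\E\bigl[W(u_\theta)\,(\cL_N-a_N(\theta)\partial)X(u_\theta)\bigr]\bigr|\le CN^{-t}.
\end{equation}
They satisfy
\begin{equation}\label{eq:aN}
\Bigl|a_N(\theta)-\Bigl(\frac12-\frac1d\Bigr)\Sigma_N\Bigr|\le CN^{-\min\{4\alpha,2\alpha+2\}}\log^2(2+N).
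\end{equation}
The constants do not depend on $X$ or $\theta$.
\end{proposition}

\begin{corollary}\label{c:shift}
For every admissible $F$,
$$
|\E F(u)-\E F(u^N+c_N)|\le CN^{-t}.
$$
If $t<4\alpha$ as well, then $c_N=(\frac12-\frac1d)\sigma_N^2+O(N^{-t})$.
\end{corollary}

The proposition is proved in Appendix A.

\begin{proof}[Proof of Corollary \ref{c:shift}]
For $F=H(X_1,\dots,X_r)$ the chain rule gives
$$
(\cL_N-a_N\partial)F=\sum_iH_i\,(\cL_N-a_N\partial)X_i
+\frac12\sum_{i,j}H_{ij}\sum_{N<|k|_\infty\le2N}\gamma_kDX_i[e_k]\,DX_j[e_{-k}],
$$
where subscripts on $H$ denote partial derivatives. The $H_i$ are admissible, so the first sum has expectation $O(N^{-t})$ at $u_\theta$, by \eqref{eq:key}. So does the second, by \eqref{eq:grad}. Apply this to translates of $F$ and insert the result in \eqref{eq:interp}. With $\tau_N=\int_0^1a_N$ we get
\begin{equation}\label{eq:step}
|\E F(u^{2N})-\E F(u^N+\tau_N)|\le CN^{-t}.
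\end{equation}
The number $\tau_N$ is the same for all $F$, so we can identify it by taking $F=\Psi$. Since $\Psi(u+\tau)=\Psi(u)+\tau$, this gives
\begin{equation}\label{eq:ident}
|c_N-c_{2N}-\tau_N|\le CN^{-t}.
\end{equation}
By Theorem \ref{t:interp}, $c_N\to0$. Now use \eqref{eq:step} for $F(\cdot+c_{2N})$, together with \eqref{eq:ident} and the bound on $DF$:
$$
|\E F(u^{2N}+c_{2N})-\E F(u^N+c_N)|\le CN^{-t}.
$$
Summation over $N,2N,4N,\dots$ proves the first claim. Summing \eqref{eq:ident} and \eqref{eq:aN} in the same way proves the second.
\end{proof}

\section{Weak approximation of the posterior}\label{sec:post}

\subsection{Rates of convergence}

\begin{theorem}\label{t:main}
Consider the inverse problem \eqref{eq:pde}--\eqref{eq:post} on $\TT^d$, with $d\in\{2,3\}$, $s>d/2$ and $y\in\R^J$.
\begin{itemize}
\item[(i)] Under Assumption \ref{a:min}, $\err_N(0)\le CN^{-(2s-d)}$.
\item[(ii)] Under Assumption \ref{a:reg}, if $d=2$, then
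$$\err_N(0)\le C_tN^{-t}\quad\mbox{for every }t<2s .$$
\item[(iii)] Under Assumption \ref{a:reg}, if $d=3$ and $c_N$ is given by \eqref{eq:cN}, then
$$\err_N(c_N)\le C_tN^{-t}\quad\mbox{for every }t<2s-1 .$$
The explicit shift $\sigma_N^2/6$ gives $\err_N(\sigma_N^2/6)\le C_tN^{-t}$ for every $t<\min\{4s-6,2s-1\}$.
\end{itemize}
\end{theorem}

The shift multiplies each computed pressure by a constant, so it does not change the cost of evaluating the likelihood. For $s\ge5/2$ the explicit shift already gives the full range of exponents in (iii).

\begin{proof}
Let $\ell,\ell'$ range over the unit ball of $(H^1)^*$. The norm of $m-m_N(\tau)$ is the supremum of the errors in the mean of $\ell(p)$. The norm of $\cC-\cC_N(\tau)$ is the supremum of the errors in the covariance of $\ell(p)$ and $\ell'(p)$. These means and covariances are rational functions of the prior expectations of
\begin{equation}\label{eq:three}
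\rho(p),\qquad\rho(p)\ell(p),\qquad\rho(p)\ell(p)\ell'(p),
\end{equation}
with powers of $\E\rho$ as denominators. For the full field, and for the truncated fields with bounded shifts, these denominators are uniformly positive, since $\E\rho\ge\exp(\E\log\rho)$. It therefore suffices to estimate the errors in the expectations of \eqref{eq:three}, uniformly in $\ell$ and $\ell'$.

Under Assumption \ref{a:min} the three functions satisfy Assumption \ref{a:F} uniformly, by Proposition \ref{p:T}. Theorem \ref{t:interp} then gives (i). Under Assumption \ref{a:reg} they are uniformly admissible, so Corollary \ref{c:shift} gives $\err_N(c_N)\le C_tN^{-t}$ for $t<2\alpha+2=2s-d+2$. For $d=2$ this is (ii), by Proposition \ref{p:dual}. For $d=3$ it is the first claim of (iii). Finally, replacing $c_N$ by $\sigma_N^2/6$ changes the expectations by at most $C|c_N-\sigma_N^2/6|$, which is estimated in Corollary \ref{c:shift}.
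\end{proof}

\subsection{Optimality of the exponents}

\begin{theorem}\label{t:sharp}
In the setting of Theorem \ref{t:main} the following hold.
\begin{itemize}
\item[(i)] Let Assumption \ref{a:reg} hold with $0\ne f\in C^\infty$, and let $(\tau_N)$ be any bounded sequence. For every $y$, every $t>2s$ and all large $N$,
$$\|\cC-\cC_N(\tau_N)\|_{\cL(H^1,H^1)}\ge N^{-t}.$$
In particular, if $d=2$, then $\log\err_N(0)/\log N\to-2s$.
\item[(ii)] Let $d=3$ and let Assumption \ref{a:reg} hold with $f\ne0$. Then $\sigma_N^{-2}(m-m_N(0))$ converges in $H^1$, and the limit is nonzero for Lebesgue almost every $y$.
\item[(iii)] Let $d\in\{2,3\}$ and $l=0$. There is $f\in H^{-1}$ of mean zero for which $\|m-m_N(0)\|_{H^1}$ is not $O(N^{-t})$ for any $t>2s-d$.
\end{itemize}
\end{theorem}

\begin{proof}
We use two preliminary facts. First, $f\ne0$ implies $m\ne0$, because $\int fm=\E^{\mu^y}\int\e^u|\nabla p|^2>0$. Second, if $u$ is continuous, $h\in L^2$ and $\xi$ is a coordinate vector, then as the integer $L\to\infty$,
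\begin{equation}\label{eq:osc}
e_{-L\xi}\,T_u(e_{L\xi}h)\to\e^{-u}(\xi\cdot h)\,\xi\quad\mbox{in }L^2 .
\end{equation}
For trigonometric polynomials $u$ and $h$ this follows from Lemma \ref{l:symbol}. The general case follows by approximation, using the energy estimate and \eqref{eq:res}.

(i) Choose a coordinate vector $\xi$ and $k'\in\Z^d$ with $\int e_{-k'}\,\xi\cdot\nabla m\ne0$. Put $X_L=\int e_{-L\xi}\,\xi\cdot\nabla p$ and $k=L\xi-k'$. By \eqref{eq:DX}, \eqref{eq:osc} and dominated convergence,
$$
\E^{\mu^y}DX_L[e_k]\to-\int e_{-k'}\,\xi\cdot\nabla m\ne0 .
$$
Apply the Gaussian identity $\E[u_{-k}F]=\gamma_k\E\,DF[e_k]$ to $F=\rho(p)\,(X_L-\E^{\mu^y}X_L)$. This gives
$$
\E^{\mu^y}DX_L[e_k]=\E^{\mu^y}\Bigl[(X_L-\E^{\mu^y}X_L)\bigl(\gamma_k^{-1}u_{-k}-D(\log\rho(p))[e_k]\bigr)\Bigr].
$$
The posterior has bounded density with respect to the prior, so the second factor has norm at most $C\gamma_k^{-1/2}$ in $L^2(\mu^y)$. As in the Cram\'er--Rao inequality, we conclude that $\Var^{\mu^y}X_L\ge cL^{-2s}$ for large $L$.

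On the other hand, Lemma \ref{l:symbol} with $v=u^N$ and $M=N$ gives $\|\nabla p(u^N)\|_{H^j}\le\cE(u^N)N^j$ for each $j$, since $g$ can be taken smooth. The variance of $X_L$ in the truncated problem is therefore at most $C_j(N/L)^{2j}$. The real and imaginary parts of $X_L$ are functionals of $p$ of norm at most one, so
$$
2\|\cC-\cC_N(\tau_N)\|_{\cL(H^1,H^1)}\ge cL^{-2s}-C_j(N/L)^{2j}.
$$
Take $L=\lceil N^{1+\delta}\rceil$, where $\delta>0$ and $2s(1+\delta)<t$, and then take $j$ large.

(ii) Let $Z(y,\tau)=\E\rho(\e^{-\tau}p)$ and $m(\tau)=\E[\rho(\e^{-\tau}p)\,\e^{-\tau}p]/Z(y,\tau)$. The map $\tau\mapsto m(\tau)\in H^1$ is smooth. Apply Corollary \ref{c:shift} to the functions \eqref{eq:three} translated by $-c_N$. This gives $m_N(0)=m(-c_N)+o(\sigma_N^2)$, and also $c_N/\sigma_N^2\to1/6$. The limit in (ii) is thus $m'(0)/6$.

This vector is real analytic in $y$, because $\rho$ is Gaussian in $y$ and $Z>0$. It suffices to show that it does not vanish for all $y$. Suppose that it does. From $\Gamma\nabla_y\log Z=l(m(\tau))-y$ we see that $\partial_\tau\log Z(y,0)$ is constant in $y$. The constant is zero, since $\int Z\,\ud y$ does not depend on $\tau$. Hence $\int|y|^2Z\,\ud y$ has zero derivative at $\tau=0$. This integral is a fixed positive multiple of $\e^{-2\tau}\E|l(p)|^2+\mathrm{tr}\,\Gamma$, so $l(p)=0$ almost surely. But then $m(\tau)=\e^{-\tau}m$ and $m'(0)=-m\ne0$, a contradiction.

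(iii) Here $\nabla(m-m_N(0))=(\E T_u-\E T_{u^N})g$. Test this operator on $e_{L\xi}\xi$ and use \eqref{eq:osc}. Its norm on $L^2$ is then seen to be at least $\E\e^{-u(0)}-\E\e^{-u^N(0)}\ge\sigma_N^2/2$. By the uniform boundedness principle there is $g\in L^2$ for which $\sigma_N^{-2}(\log N)\|m-m_N(0)\|_{H^1}$ is unbounded.
\end{proof}

\section{Conclusion}\label{sec:concl}

For the periodic problem with a smooth nonzero source, the error of Fourier truncation in the posterior mean and covariance, taken together, has exponent $2s$ in two dimensions and, for almost all data, $2s-3$ in three. Both upper and lower bounds hold for all $s>d/2$. The difference between the two dimensions is the shift $c_N$, and including this shift gains almost two orders in three dimensions.

We have not decided whether the endpoint $t=2s$ is attained in the plane. Our planar lower bound concerns the covariance and not the mean alone. We do not claim that the exponent $2s-1$ in Theorem \ref{t:main}(iii) is optimal, or that $H^3$ is the weakest sufficient hypothesis. The proof of Proposition \ref{p:key} uses the translation invariance and cubic symmetry of the prior, and it does not cover domains with boundary.

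\appendix
\section{Proof of Proposition \ref{p:key}}

We keep a small number of low modes exactly and expand in the others to a high fixed order. We then average the expanded modes one dyadic scale at a time. At each scale the part that does not vanish at zero frequency is removed by adjusting one scalar. What is left vanishes to second order, and this produces the factor $N^{-2}$.

Choose $\delta\in(0,1)$ with $4\delta<2\alpha+2-t$, and then an integer $n$ with $\beta\delta(n+1)\ge t$. The \emph{scales} are the numbers $K=2N,N,N/2,\dots,M$, where the last satisfies $N^\delta\le M<2N^\delta$. Write $u_\theta=v+w$, where $v$ contains the modes $|k|_\infty\le M$. The variances $\bar\gamma_k\le\gamma_k$ of the modes of $u_\theta$ vanish for $|k|_\infty>2N$ and are invariant under signed permutations of the coordinates. Put
$$
\Lambda=M(1+\|v\|_\infty),\qquad B=N^{-2\alpha-2}\log(2+N).
$$
Constants may depend on $n$, but not on $N$, $M$, $K$, $\theta$ or $v$.

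\subsection{The projection associated with the low modes}

Let $\Pi=\e^{v/2}T_v\e^{v/2}$, the orthogonal projection of $L^2$ onto $\e^{v/2}\nabla H^1$. For $\kappa\in\Z^d$ put $\Pi(\kappa)=e_{-\kappa}\Pi e_\kappa$. We use the norms
$$
\|h\|_{(j)}=\sum_{|\nu|\le j}\Lambda^{-|\nu|}\|\partial^\nu h\|_{L^2}
$$
and write $\|\cdot\|_{j\to j'}$ for the corresponding operator norms. Let $Y_1,\dots,Y_{2d}$ be the derivatives $\partial_i$ and the multiplications by $\partial_iv$. They commute with constant matrices. Bernstein's inequality gives $\|\partial^\nu v\|_\infty\le\Lambda^{|\nu|}$ for $\nu\ne0$, and hence $\|Y_\mu\|_{j+1\to j}\le C\Lambda$.

Let $\pi(\kappa)$, $\kappa\in\R^d$, be the matrix $\kappa\otimes\kappa/|\kappa|^2$ times a smooth radial cutoff that vanishes near $0$ and equals one for $|\kappa|\ge1$.

\begin{lemma}\label{l:symbol}
There are smooth odd matrix functions $\pi_\mu$ on $\R^d$, with $|\nabla^i\pi_\mu(\kappa)|\le C_i(1+|\kappa|)^{-1-i}$, such that the following holds. For every real trigonometric polynomial $v$ with modes in $|k|_\infty\le M$, every $\kappa\in\Z^d$ and every $j\ge0$,
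\begin{gather*}
\|\Pi(\kappa)\|_{j\to j}\le C_j,\qquad
\|\Pi(\kappa)-\pi(\kappa)\|_{j+1\to j}\le\frac{C_j\Lambda}{1+|\kappa|},\\
\Bigl\|\Pi(\kappa)-\pi(\kappa)-\sum_\mu\pi_\mu(\kappa)Y_\mu\Bigr\|_{j+2\to j}\le\frac{C_j\Lambda^2}{(1+|\kappa|)^2}.
\end{gather*}
\end{lemma}

\begin{proof}
Translating $v$ and using the formula for $DT_v$, we find
$$
[\partial_i,\Pi]=\tfrac12(\partial_iv)\Pi+\tfrac12\Pi(\partial_iv)-\Pi(\partial_iv)\Pi .
$$
The same identity holds for $\Pi(\kappa)$, which has norm one on $L^2$. By iteration, a $j$-fold commutator of $\Pi(\kappa)$ with derivatives has norm at most $C\Lambda^j$ on $L^2$. This proves the first bound.

Let $\kappa\ne0$ and $\mathcal D^\pm=\nabla\pm\frac12\nabla v$. Given a vector field $h$, set
$$
z=\frac{\kappa\cdot h}{i|\kappa|^2},\qquad\omega_{ab}=\frac{\kappa_bh_a-\kappa_ah_b}{i|\kappa|^2},\qquad
J_1h=\mathcal D^-z,\qquad(J_2h)_a=\sum_b\mathcal D^+_b\omega_{ab}.
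$$
With $\pi=\pi(\kappa)$, direct calculation gives
$$
e_\kappa(\pi h+J_1h)=\e^{v/2}\nabla(\e^{-v/2}e_\kappa z),\qquad
e_\kappa\bigl((1-\pi)h+J_2h\bigr)_a=\e^{-v/2}\sum_b\partial_b(\e^{v/2}e_\kappa\omega_{ab}).
$$
The first field is fixed by $\Pi$. The second is annihilated by $\Pi$, because $\omega$ is antisymmetric. Therefore
\begin{align*}
\Pi(\kappa)-\pi&=(1-\Pi(\kappa))J_1-\Pi(\kappa)J_2\\
&=(1-\pi)J_1-\pi J_2-(\Pi(\kappa)-\pi)(J_1+J_2).
\end{align*}
Both $J_1$ and $J_2$ are combinations of the $Y_\mu$ whose matrix coefficients are odd and homogeneous of degree $-1$ in $\kappa$. The first line thus gives the second bound. Define the $\pi_\mu$ as the coefficients of $(1-\pi)J_1-\pi J_2$, multiplied by the cutoff. The second line then gives the third bound. For $\kappa=0$ both bounds follow from the first, since $\Lambda\ge1$.
\end{proof}

A \emph{chain} is a product $L=\Pi(\kappa_1)\cdots\Pi(\kappa_h)$ with $0\le h\le n+1$. Each $\kappa_i$ is a fixed integer vector plus a sum of some of the components of a variable $\eta=(k_0,\dots,k_r)\in(\R^d)^{r+1}$, where $r\le n$. To a chain we attach
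\begin{gather*}
L_0=\pi(\kappa_1)\cdots\pi(\kappa_h),\qquad
L_\mu=\sum_i\pi(\kappa_1)\cdots\pi_\mu(\kappa_i)\cdots\pi(\kappa_h),\\
L_*=L-L_0-\sum_\mu L_\mu Y_\mu .
\end{gather*}
The matrices $L_0$ and $L_\mu$ are defined for all real $\eta$ and do not depend on $v$. The operators $L$ and $L_*$ are defined for integer $\eta$. A \emph{kernel} is a formal linear combination of chains, and the notation extends to kernels by linearity. Put
$$
|L|_\sharp=|\nabla_\eta^2L_0|+\sum_\mu|\nabla_\eta L_\mu|+\Lambda^{-2}\|L_*\|_{4\to2},
$$
omitting the last term when $\eta$ is not an integer point. For a chain, with $\varrho=\sum_i(1+|\kappa_i|)^{-1}$,
\begin{equation}\label{eq:chain}
|L_0|+\|L\|_{j\to j}\le C,\qquad
|\nabla L_0|+|L_\mu|+\Lambda^{-1}\|L-L_0\|_{j+1\to j}\le C\varrho,\qquad
|L|_\sharp\le C\varrho^2 .
\end{equation}
The matrix bounds follow from the Leibniz rule. For the operator bounds, use Lemma \ref{l:symbol} in
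$$
L-L_0=\sum_i\Pi(\kappa_1)\cdots\Pi(\kappa_{i-1})\bigl(\Pi(\kappa_i)-\pi(\kappa_i)\bigr)\pi(\kappa_{i+1})\cdots\pi(\kappa_h).
$$
To bound $L_*$, replace the initial factors $\Pi$ by $\pi$, and then the difference by $\sum_\mu\pi_\mu(\kappa_i)Y_\mu$. Each replacement costs $C\Lambda^2\varrho^2$ in the norm $\|\cdot\|_{4\to2}$. The operator bounds persist if a constant matrix is inserted in the chain, with its norm as an extra factor.

\subsection{Expansion in the high modes}

Put $b=\e^w-1$ and
$$
G=\e^{v/2}T_{v+w}\e^{v/2},\qquad S=\sum_{N<|k|_\infty\le2N}\gamma_k\,\e^we_{-k}\,G\,e_k\e^w .
$$
By \eqref{eq:res}, $G=(1+\Pi b)^{-1}\Pi$, $(1+\Pi b)^{-1}=1-Gb$ and $(1+b\Pi)^{-1}=1-bG$.

For an output $X$ let $\phi=\e^{v/2}V(v)$ and $\phi'=\e^{v/2}V'(v)$. The field $\phi$ equals $\Pi(\e^{-v/2}g)$ in case a) and $(1-\Pi)(\e^{v/2}\xi)$ in case b). Lemma \ref{l:symbol} and Proposition \ref{p:T} therefore give
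\begin{equation}\label{eq:phi}
\|\phi\|_{(4)}+\|\phi\|_{L^q}+\|\phi'\|_{L^{q'}}\le\cE(v).
\end{equation}
In both cases $V(v+w)=V(v)-T_v\bigl(\e^vbV(v+w)\bigr)$. Hence $\e^{v/2}V(v+w)=(1+\Pi b)^{-1}\phi$, and likewise for $V'$. Differentiating \eqref{eq:DX} gives
$$
\varsigma\cL_NX=\tfrac12\Sigma_NX-\sum_{N<|k|_\infty\le2N}\gamma_k\la e_{-k}\e^uV',T_u(e_k\e^uV)\ra,\qquad\varsigma\,\partial X=X .
$$
So for any real number $\chi$, with $a=\frac12\Sigma_N-\chi$,
\begin{equation}\label{eq:repr}
(\cL_N-a\partial)X(v+w)=-\varsigma\bigl\la\phi',(1+b\Pi)^{-1}(S-\chi\e^w)(1+\Pi b)^{-1}\phi\bigr\ra .
\end{equation}

\medskip\noindent{\bf Diagrams.}
Let the \emph{core} $U$ be $S$ or $\e^w$. Expand formally
$$
(1+b\Pi)^{-1}U(1+\Pi b)^{-1}=\sum_{i,i'\ge0}(-b\Pi)^iU(-\Pi b)^{i'},\qquad G=\sum_{i\ge0}(-\Pi b)^i\Pi,
$$
and expand each $b$ and $\e^w$ in powers of $w$, without collecting terms. Each term is a number times a word in the letters $w$ and $\Pi$. If $U=S$, the word also contains one pair $e_{-k},e_k$, and the number includes $\gamma_k$. The \emph{order} $j$ of the term is its number of letters $w$. We keep only $j\le n$. The letters $\Pi$ outside the core are called \emph{links}.

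A \emph{$K$-diagram} is such a term in which some letters $w$ are joined in disjoint pairs, called \emph{arcs}. Each arc carries a frequency $k$ with $|k|_\infty>K$. The \emph{weight} of the diagram is the numerical coefficient of the term times the product of $\bar\gamma_k$ over the arcs. Unpaired letters $w$ are \emph{legs}. The diagram is \emph{irreducible} if every link lies under an arc, that is, between the two ends of some arc.

Replace the right and left ends of an arc of frequency $k$ by $e_k$ and $e_{-k}$. Replace the $r$ legs by $e_{k_1},\dots,e_{k_r}$, and append $e_{k_0}$ on the right. Moving all exponentials to the left turns the word into
$$
e_{k_0+\dots+k_r}\,\Pi(\kappa_1)\cdots\Pi(\kappa_h),
$$
where $\kappa_i$ is the sum of all frequencies to the right of the $i$th letter $\Pi$. In this way a diagram defines a chain in $\eta=(k_0,\dots,k_r)$.

Let $\bU_K^{j,r}$ be the weighted sum of the chains of all irreducible $K$-diagrams of order $j$ with $r$ legs. We denote the family $(\bU_K^{j,r})_{0\le r\le j\le n}$ by $\bS_K$ if $U=S$, and by $\bI_K$ if $U=\e^w$. Reversing all summed frequencies shows that $(\bU_K^{j,r})_0$ is even in $\eta$ and that $(\bU_K^{j,r})_\mu$ is odd. A polynomial $\chi(\lambda)=\sum\chi^{(i)}\lambda^i$ acts on families by $(\chi\bU)^{j,r}=\sum_{i\le j-r}\chi^{(i)}\bU^{j-i,r}$. We write $|\chi|=\max_i|\chi^{(i)}|$, and define
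$$
[\bU]_K=\max_{j,r}\sup_{\eta\in Q_K^{j,r}}|\bU^{j,r}(\eta)|_\sharp,\qquad
Q_K^{j,r}=\Bigl\{\eta:|k_0|_\infty\le(n-j)K,\ \max_{i\ge1}|k_i|_\infty\le K\Bigr\}.
$$

\medskip\noindent{\bf Frames.}
Take a $K$-diagram and $K'\in\{K,2K\}$. Call an arc \emph{high} if its frequency satisfies $|k|_\infty>K'$. Move outwards from the core on each side, and stop just before the first link that lies under no high arc, or at the end of the word if there is none. No high arc passes over a stopping link. Hence the part traversed, with its high arcs, is an irreducible $K'$-diagram, say of order $j'$ with $r'$ legs.

We call the rest the \emph{frame}. It consists of the two outer words and of the remaining arcs, whose ends are outer letters or legs of the inner diagram. The only constraints on a frame are that no high arc passes over a stopping link or ends on a leg of the inner diagram. They involve the inner diagram only through $r'$. Conversely, a frame and an irreducible $K'$-diagram with $r'$ legs determine a $K$-diagram with this decomposition, and weights multiply. Summing first over inner diagrams, each frame contributes its weight times
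\begin{equation}\label{eq:frame}
L\;\bU_{K'}^{j',r'}(\eta')\;L' .
\end{equation}
Here $L$ and $L'$ are the chains of the outer words. They do not depend on the inner diagram, since the frequencies paired inside it cancel. The point $\eta'$ is an affine function of $\eta$ whose linear part has entries $0$ and $1$. Moreover
\begin{equation}\label{eq:box}
\eta\in Q_K^{j,r}\quad\Longrightarrow\quad\eta'\in Q_{K'}^{j',r'} .
\end{equation}
Indeed, the inner legs carry frequencies of size at most $K'$. The difference $k_0'-k_0$ is a sum of at most $j-j'$ frequencies, belonging to legs or to arcs over the right stopping link, and these also have size at most $K'$.

Now let $K'=2K$. The whole diagram is irreducible exactly when each link of the frame lies under an arc of the frame. Summing \eqref{eq:frame} over such frames gives
\begin{equation}\label{eq:rec}
\bS_K=\cT_K\bS_{2K},\qquad\bI_K=\cT_K\bI_{2K},
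\end{equation}
with one linear map $\cT_K$, which commutes with the action of polynomials. The empty frame contributes the identity to $\cT_K$. Every other contributing frame has at least one arc.

\subsection{Removal of the part at zero frequency}

The next lemma is the reason why one scalar suffices.

\begin{lemma}\label{l:ward}
For either core, $(\bU_K^{j,0})_0(0)$ is a real multiple of the identity matrix, and
$$
(\bU_K^{j,r})_0(0)=\frac1{r!}(\bU_K^{j-r,0})_0(0).
$$
\end{lemma}

\begin{proof}
A signed permutation matrix $O$ preserves the weights, and $\pi(O\kappa)=O\pi(\kappa)O^T$. So the real matrix $(\bU_K^{j,0})_0(0)$ commutes with every such $O$, and is scalar.

For the second claim we use formal power series in $\tau$ and $\lambda$. Let $\Pi_0$ be the Fourier multiplier with symbol $\pi$, which is a projection. Let $P=(1-\E)\Pi_0$, a projection acting on random fields. Substitute $\tau+\tilde w$ for $w$, where $\tilde w$ is $\lambda$ times the part of $w$ with $|k|_\infty>K$. Substitute $\Pi_0$ for $\Pi$ in the core. For a constant vector $\xi$ we then have, up to total degree $n$,
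\begin{equation}\label{eq:gen}
\sum_{j,r}\tau^r\lambda^{j-r}(\bU_K^{j,r})_0(0)\,\xi=\E\bigl[(1+bP)^{-1}U(1+Pb)^{-1}\xi\bigr].
\end{equation}
To see this, apply Wick's formula to the right side. Inserting $\E$ at a link selects the pairings with no arc over that link. By inclusion and exclusion, inserting $1-\E$ at every link selects the irreducible ones.

For any projection $P$,
\begin{align*}
\bigl(1+P(\e^{\tau+\tilde w}-1)\bigr)^{-1}&=\bigl(1+P(\e^{\tilde w}-1)\bigr)^{-1}(1-P+\e^{-\tau}P),\\
\bigl(1+(\e^{\tau+\tilde w}-1)P\bigr)^{-1}&=(1-P+\e^{-\tau}P)\bigl(1+(\e^{\tilde w}-1)P\bigr)^{-1}.
\end{align*}
Our projection satisfies $P\xi=0$ and $\E P=0$, so we may put $\tau=0$ in both outer factors of \eqref{eq:gen}. The first identity, used with $\Pi_0$, shows that $G$ is $\e^{-\tau}$ times its value at $\tau=0$. Hence either core is $\e^\tau$ times its value at $\tau=0$. The same is then true of \eqref{eq:gen}, and we compare coefficients.
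\end{proof}

Define scalar polynomials by
$$
\mathsf s_K(\lambda)I=\sum_{j\le n}\lambda^j(\bS_K^{j,0})_0(0),\qquad
\mathsf i_K(\lambda)I=\sum_{j\le n}\lambda^j(\bI_K^{j,0})_0(0).
$$
Since $\mathsf i_K(0)=1$, we can define $\chi_K$ as the Taylor polynomial of degree $n$ of $\mathsf s_K/\mathsf i_K$. Its coefficients are deterministic polynomials in $\theta$, and they do not involve $X$ or $f$. A $K$-diagram of order $j$ without legs has $j/2$ arcs, and the weights of each arc sum to at most $CK^{-2\alpha}$. At the top scale there are no arcs. Hence
\begin{equation}\label{eq:chi}
|\mathsf s_K^{(j)}|+|\mathsf i_K^{(j)}|+|\chi_K^{(j)}|\le CK^{-\alpha j},\qquad\chi_{2N}=\Sigma_N/d .
\end{equation}

Put $\bR_K=\bS_K-\chi_K\bI_K$. By Lemma \ref{l:ward}, $(\bR_K^{j,r})_0(0)=0$ for \emph{all} $j$ and $r$. By parity, $\nabla(\bR_K^{j,r})_0$ and $(\bR_K^{j,r})_\mu$ also vanish at $0$. Taylor's formula gives, for $R=\bR_K^{j,r}$ on $Q_K^{j,r}$,
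\begin{equation}\label{eq:van}
|R_0|\le CK^2[\bR_K]_K,\qquad|\nabla R_0|+|R_\mu|\le CK[\bR_K]_K,\qquad
\|R\|_{4\to2}\le C(K+\Lambda)^2[\bR_K]_K .
\end{equation}

\begin{lemma}\label{l:flow}
At every scale, $[\bR_K]_K\le CB$. At every scale $K\le N$, $|\chi_K-\chi_{2K}|\le CBK^{2-2\alpha}$.
\end{lemma}

\begin{proof}
Uniformly in $x\in\R^d$,
\begin{equation}\label{eq:loop}
\sum_{|k|_\infty>K}\frac{\gamma_k}{(1+|k+x|)^2}\le CK^{-2\alpha-2}\log(2+K).
\end{equation}
The terms with $|k+x|>K$ contribute at most $CK^{-2\alpha-2}$. For the others use $\gamma_k\le CK^{-2s}$ and $d\ge2$. If the $i$th letter $\Pi$ lies under an arc of frequency $k$, then $\kappa_i-k$ does not depend on $k$. So \eqref{eq:loop} controls the sum of $(1+|\kappa_i|)^{-2}$ over that arc, for every real $\eta$. The sums over the other arcs are bounded.

In $\bI_K$ every $\Pi$ is a link and lies under an arc. In $\bS_{2N}$ there are no links, and every $\Pi$ lies between the factors $e_{-k}$ and $e_k$ of $S$. In $\bI_{2N}$ there is no $\Pi$ at all. Thus \eqref{eq:chain} and \eqref{eq:loop} give
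\begin{equation}\label{eq:init}
[\bI_K]_K\le CK^{-2-\alpha},\qquad[\bR_{2N}]_{2N}=[\bS_{2N}]_{2N}\le CB .
\end{equation}

Let $K\le N$ and $\mathsf r=[\bR_{2K}]_{2K}$. Consider a term $LR(\eta')L'$ of $\cT_K\bR_{2K}$, with $\eta\in Q_K^{j,r}$. Let $\varrho$ be the sum of $(1+|\kappa_i|)^{-1}$ over the links of its frame. By \eqref{eq:box} we may use \eqref{eq:van} at scale $2K$. We claim that
\begin{equation}\label{eq:prod}
|LRL'|_\sharp\le C(1+K\varrho)^2\,\mathsf r .
\end{equation}
For the matrix parts this follows from the Leibniz rule, applied to
$$
(LRL')_0=L_0R_0L_0',\qquad(LRL')_\mu=L_\mu R_0L_0'+L_0R_\mu L_0'+L_0R_0L_\mu' .
$$
For the operator part write
\begin{align*}
(LRL')_*={}&LR_*L'+\sum_\mu\bigl(LR_\mu Y_\mu L'-L_0R_\mu Y_\mu L_0'\bigr)\\
&+\Bigl(LR_0L'-L_0R_0L_0'-\sum_\mu(L_\mu R_0L_0'+L_0R_0L_\mu')Y_\mu\Bigr).
\end{align*}
The last bracket is the remainder of a chain in which the matrix $R_0$ has been inserted. By \eqref{eq:chain} and \eqref{eq:van}, the three terms have norms $\|\cdot\|_{4\to2}$ at most $C\Lambda^2\mathsf r$ times $1$, $K\varrho$ and $K^2\varrho^2$ respectively. This proves \eqref{eq:prod}.

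A nonempty frame in $\cT_K$ has an arc, and each of its links lies under an arc. Summing \eqref{eq:prod} over these frames with \eqref{eq:loop} gives at most $CK^{-2\alpha}\log(2+K)\,\mathsf r$. At $\eta=0$ the empty frame contributes nothing to $(\cT_K\bR_{2K})_0$, and each other frame contributes at most $CK^2\mathsf r$ times the modulus of its weight. Since $Q_K^{j,r}\subset Q_{2K}^{j,r}$, we obtain
\begin{equation}\label{eq:T}
[\cT_K\bR_{2K}]_K\le(1+CK^{-\alpha})\,\mathsf r,\qquad
\bigl|\bigl((\cT_K\bR_{2K})^{j,0}\bigr)_0(0)\bigr|\le CK^{2-2\alpha}\,\mathsf r .
\end{equation}

By \eqref{eq:rec},
$$
\bR_K=\cT_K\bR_{2K}-(\chi_K-\chi_{2K})\bI_K .
$$
Take the part with subscript $0$, at $r=0$ and $\eta=0$. The left side vanishes, and the coefficients of $1/\mathsf i_K$ up to degree $n$ are bounded. So \eqref{eq:T} gives $|\chi_K-\chi_{2K}|\le CK^{2-2\alpha}\mathsf r$. The same identity, with \eqref{eq:init} and \eqref{eq:T}, now gives
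$$
[\bR_K]_K\le(1+CK^{-\alpha})[\bR_{2K}]_{2K}.
$$
The product of the factors $1+CK^{-\alpha}$ over all scales is bounded independently of $N$. Both claims follow from \eqref{eq:init}.
\end{proof}

\subsection{Averaging against the weight}

We now prove Proposition \ref{p:key}, with
$$
a_N(\theta)=\tfrac12\Sigma_N-\chi_M(1).
$$
By \eqref{eq:chi} and Lemma \ref{l:flow}, $|\chi_M(1)-\Sigma_N/d|\le CB\sum_KK^{2-2\alpha}$. This gives \eqref{eq:aN}.

In the field $(1+b\Pi)^{-1}(S-\chi\e^w)(1+\Pi b)^{-1}\phi$ of \eqref{eq:repr}, replace $w$ by $\lambda w$ and $\chi$ by $\chi_M(\lambda)$. Let $\mathcal Z$ be the value at $\lambda=1$ of its Taylor polynomial of degree $n$ about $\lambda=0$. The Taylor coefficients are given by the formal expansions above, since these converge for small $\lambda$. By Proposition \ref{p:T} and Lemma \ref{l:mom}(ii), each derivative in $\lambda\in[0,1]$ of an operator factor produces a factor $\|w\|_\infty\le CM^{-\beta}\|w\|_{C^\beta}$. By \eqref{eq:chi}, the $i$th derivative of $\chi_M$ is $O(M^{-\beta i})$. The Taylor remainder is therefore at most $\cE(v)\cE(w)M^{-\beta(n+1)}$ in $L^q$. By \eqref{eq:phi}, Lemma \ref{l:mom}(i) and the choice of $n$, it contributes $O(N^{-t})$ to \eqref{eq:key}. It remains to bound $\E[W\cO]$, where $\cO=\la\phi',\mathcal Z\ra$ and $W=W(u_\theta)$.

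Let $\E_K$ denote conditional expectation given the modes $|k|_\infty\le K$. Wick's formula expresses $\E_K\mathcal Z$ as a sum over all $K$-diagrams, with $k_0=0$:
\begin{equation}\label{eq:EK}
\E_K\mathcal Z=\sum_{r\le n}\ \sum_{M<|k_1|_\infty,\dots,|k_r|_\infty\le K}w_{k_1}\cdots w_{k_r}\,e_{k_1+\dots+k_r}\,z_K(k_1,\dots,k_r).
\end{equation}
Here $w_k$ are the Fourier coefficients of $w$, and the fields $z_K$ are random only through $v$. By \eqref{eq:frame} with $K'=K$, each $z_K$ is a sum over frames, with bounded total absolute weight, of terms
$$
L\,(\bS_K-\chi_M\bI_K)^{j',r'}(\eta')\,L'\phi,\qquad\eta'\in Q_K^{j',r'} .
$$
Now $\bS_K-\chi_M\bI_K=\bR_K+(\chi_K-\chi_M)\bI_K$. Lemma \ref{l:flow} gives $|\chi_K-\chi_M|\le CBK^2$, and $\|\bI_K^{j,r}\|_{4\to2}\le C$ by \eqref{eq:chain}. With \eqref{eq:van} we get $\|z_K\|_{(2)}\le CB(K+\Lambda)^2\|\phi\|_{(4)}$. Since $K\ge M$, \eqref{eq:phi} yields
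\begin{equation}\label{eq:z}
\|z_K(k_1,\dots,k_r)\|_{H^2}\le\cE(v)BM^2K^2 .
\end{equation}

For $K=M$ only $r=0$ occurs in \eqref{eq:EK}. As $H^2\subset L^q$, it follows that
\begin{equation}\label{eq:mean}
|\E_M\cO|\le\cE(v)BM^4 .
\end{equation}

For $K>M$ put $\Delta_K=\E_K-\E_{K/2}$ and $\cO_K=\E_K\cO$. Let $\tilde\cO_K$ be obtained from $\cO_K$ by resampling the modes $K/2<|k|_\infty\le K$. Then
$$
\E_M|\Delta_K\cO|^2=\E_M\bigl[\cO_K\overline{\cO_K}\bigr]-\E_M\bigl[\cO_K\overline{\tilde\cO_K}\bigr].
$$
Insert \eqref{eq:EK} and use Wick's formula. The terms that survive the subtraction are those in which some pair joins the two factors and has a frequency with $|k|_\infty>K/2$. In each term both factors have the same total frequency $\zeta=k_1+\dots+k_r$, namely the sum of the frequencies of the joining pairs, and $|\zeta|_\infty\le nK$. Fix the pairing and one joining pair with $|k|_\infty>K/2$. Its frequency is determined by $\zeta$ and the other frequencies, and its weight is at most $CK^{-2s}$. The weights of the other pairs have bounded sums. Hence
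$$
\E_M|\Delta_K\cO|^2\le CK^{-2s}\,\sup\|z_K\|_{H^2}^2\sum_{|\zeta|_\infty\le nK}\|e_\zeta\phi'\|_{H^{-2}}^2 .
$$
Because $d<4$, \eqref{eq:HY} and \eqref{eq:phi} bound the last sum by
$$
C\sum_{k\in\Z^d}(1+|k|)^{-4}\sum_{|\zeta|_\infty\le nK}|\widehat{\phi'}(k-\zeta)|^2\le\cE(v)K^{d-2+\epsilon}.
$$
With \eqref{eq:z} this gives
$$
(\E|\Delta_K\cO|^2)^{1/2}\le CBM^2K^{1-\alpha+\epsilon/2}.
$$
The Gaussian Poincar\'e inequality \cite{Bog98}, applied in the modes $|k|_\infty>K/2$, and \eqref{eq:grad} give
$$
\E|\Delta_KW|^2\le\E|W-\E_{K/2}W|^2\le\sum_{|k|_\infty>K/2}\gamma_k\,\E|DW(u_\theta)[e_k]|^2\le CK^{-2\alpha-2+\epsilon}.
$$

Martingale differences are orthogonal, so by \eqref{eq:mean} and the last two bounds,
$$
|\E[W\cO]|=\Bigl|\E[W\,\E_M\cO]+\sum_{K>M}\E[\Delta_KW\,\Delta_K\cO]\Bigr|
\le CBM^4+CBM^2\sum_{K>M}K^{-2\alpha+\epsilon}\le CBM^4 .
$$
Finally $BM^4\le CN^{-2\alpha-2+4\delta}\log(2+N)\le CN^{-t}$ by the choice of $\delta$. This proves \eqref{eq:key}. \qed

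\end{document}
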